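# COINCIDENCE OF ORDER-m AND ORDER-α FRONTIERS: CHARACTERIZATION AND INDETERMINACY

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robustness of order-$m$ and order-$\alpha$ frontier estimators has been compared in models where each order-$m$ frontier happens to be an order-$\alpha$ frontier. We ask which production processes have this property. The underlying problem is whether a distribution function $H$ is determined, up to location and scale, by the quantile levels of the means of its powers $H^m$. When all real orders $m>0$ are used, we show that this is so among laws that are bounded below and have finite mean, and we give an inversion formula for bounded laws. Hence, if the conditional output laws are continuous, with finite means and interval supports, the two families of frontiers coincide exactly in location-scale models. For a continuous law whose support is a compact interval, no interval of orders can be omitted, so integer orders do not suffice. For input frontiers, with continuous laws whose support is a half-line, the answer depends on the upper tail $e^{-\Lambda}$ of the input. Weibull-type laws are determinate and lognormal laws are not. In a class of smooth intermediate tails, determinacy holds if and only if $\int^\infty x(\Lambda'/\Lambda)^2dx=\infty$. In particular, the tail $\exp\{-\exp((\log x)^\beta)\}$, $0<\beta<1$, is determinate if and only if $\beta\ge1/2$.

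**Key words and phrases:** Expected maximum, invariant measure, location-scale model, lognormal distribution, partial frontier, productivity analysis, total positivity.

## 1. Introduction

Let $(X,Y)$ be the nonnegative input and output of a firm. For $x$ such that $F_X(x)=P(X\le x)>0$, write $F(\cdot|x)$ for the distribution function (df) of $Y$ given $X\le x$. The upper endpoint $\varphi(x)$ of this df is the production frontier. Its envelopment estimators are sensitive to outliers, and two families of partial frontiers are used instead:
$$\varphi_m(x)=\int_0^\infty\big(1-[F(y|x)]^m\big)dy,\qquad q_\alpha(x)=\inf\{y\mid F(y|x)\ge\alpha\}.$$
The first is due to Cazals, Florens and Simar (2002), and the second to Aragon, Daouia and Thomas-Agnan (2005). For integer $m$, $\varphi_m(x)$ is the expected best output of $m$ firms. The formula makes sense for every real $m>0$.

Daouia and Ruiz-Gazen (2006) compared the gross-error sensitivities of the corresponding estimators. Their two analytic examples have a special feature: to each $m$ there corresponds an $\alpha$ such that $\varphi_m(x)=q_\alpha(x)$ for all $x$. The two procedures then estimate the same curve, and can be compared on robustness alone. We ask which production processes have this feature. Equivalently, when does ranking firms by the order-$m$ frontier through them give the same result as ranking them by the order-$\alpha$ frontier through them?

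For a df $H$, define
$$\mu(m)=\int y\,dH^m(y),\qquad \alpha_H(m)=H(\mu(m)),\qquad m>0.$$
We call $\alpha_H$ the *matching function* of $H$. Two laws are of the same *type* if one is the image of the other under an increasing affine map. Such laws have the same matching function, and our problem is the converse. Let $\mathcal H_+$ (respectively $\mathcal H_-$) be the class of nondegenerate dfs whose support is bounded below (respectively above) and for which every $\mu(m)$ is finite. For $\mathcal H_+$ the last requirement amounts to a finite mean. A df is *determinate* in its class if every member of the class with the same matching function is of the same type.

Much is known about the numbers $\mu(m)$ themselves. They determine $H$, even along a sequence of integers with $\sum1/m_j=\infty$ (Hill and Spruill (1994)), and Papadatos (2017) characterized them through Bernstein functions. The matching function discards these values and keeps only their ranks in $H$. Ranks of this kind were studied by van Zwet (1964). He showed that the levels $H(EY_{i:n})$ of expected order statistics are ordered under convex transformations, and obtained a converse for smooth laws. That converse uses central order statistics, which concentrate at any prescribed quantile. Maxima do not have this property.

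In frontier analysis, Daouia and Gijbels (2011) linked the two families by noting that $q_\alpha(x)$ is the median of $F^m(\cdot|x)$ when $\alpha=2^{-1/m}$. Real orders $m\ge1$ reappear as the extremiles of Daouia, Gijbels and Stupfler (2019). The analogue of our question for expectiles (Koenker (1993), Zou (2014)) reduces to an ordinary differential equation. For expected shortfall it was raised by Assa, Lin and Wang (2023), who solved the resulting advanced differential equation for constant calibration curves and found nonuniqueness. We know of no earlier uniqueness or nonuniqueness result for $\alpha_H$.

Our starting point is that $\mu'$ is an invariant density of a Markov chain built from $\alpha_H$ alone. Section 2 uses this to show that every law in $\mathcal H_+$ is determinate, to invert the matching function of a bounded law, and to find which sets of orders suffice. Section 3 treats input frontiers, which lead to $\mathcal H_-$ and to a sharp tail criterion. Section 4 applies the results to three production models, and Section 5 concludes.

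## 2. Output Frontiers: Determinacy and Inversion

Let $H\in\mathcal H_+\cup\mathcal H_-$ have endpoints $y_-<y_+$. For any $y_0$ between them,
$$\mu(m)=y_0+\int_{y_0}^{y_+}(1-H^m)dy-\int_{y_-}^{y_0}H^mdy .$$
Thus $\mu$ is a smooth increasing bijection from $(0,\infty)$ onto $(y_-,y_+)$, with derivative
$$w(m)=\int_{y_-}^{y_+}(-\log H)H^mdy>0 .$$
The function $\lambda=-\log\alpha_H$ is finite, positive and nonincreasing. The substitution $y=\mu(k)$ shows that $v=w$ satisfies
$$v(m)=\int_0^\infty\lambda(k)e^{-m\lambda(k)}v(k)\,dk,\qquad m>0. \tag{2.1}$$
This equation is linear, it involves $H$ only through $\alpha_H$, and its kernel is a probability density in $m$. By a *solution* we mean a continuous function satisfying (2.1) with absolutely convergent integrals.

Note that $w$ is integrable near $0$ if and only if $y_->-\infty$, and near $\infty$ if and only if $y_+<\infty$. Note also that two laws with the same matching function and proportional functions $w$ are of the same type. Indeed, $\mu_2=c\mu_1+c'$ gives $H_2(c\mu_1(m)+c')=H_1(\mu_1(m))$ for all $m$.

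The following lemma adapts classical arguments of potential theory.

**Lemma 2.1.** *Let $\lambda:(0,\infty)\to(0,\infty)$ be nonincreasing, and let $w$ be a positive solution.*

1. *Let $J$ be a proper subinterval of $(0,\infty)$, and let $d$ be a solution that is integrable on $J$. If $\int_{J^c}\lambda e^{-m\lambda}d\,dk\le0$ for all $m\in J$, then $d\le0$ on $J$.*
2. *If $w$ is integrable, then every integrable solution is a multiple of $w$.*
3. *Let $\mathcal V$ be a linear space of solutions containing $w$. Suppose that, for some constant $C$, every nonnegative $v\in\mathcal V$ satisfies*
$$\sup(v/w)\le C\inf(v/w). \tag{2.2}$$
*Then every nonnegative $v\in\mathcal V$ is a multiple of $w$.*

**Proof.** In part 1, we have $d_+(m)\le\int_J\lambda e^{-m\lambda}d_+\,dk$ on $J$. Integrate over $m\in J$. Since $\int_J\lambda(k)e^{-m\lambda(k)}dm<1$ for every $k$, we get $d_+=0$ on $J$.

In part 2, subtract a multiple of $w$ to obtain a solution $d$ with integral zero. The two sides of $|d(m)|\le\int\lambda e^{-m\lambda}|d|\,dk$ have the same integral in $m$, so equality holds for some $m$. The kernel being positive, $d$ has constant sign and therefore vanishes.

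For part 3, apply (2.2) to $v-\inf(v/w)\,w$. ∎

For the application to frontiers, let $\mathcal X$ be a set of input levels with $F_X(x)>0$, and consider the following condition.

**A1.** For each $x\in\mathcal X$, $F(\cdot|x)$ is continuous, has finite mean, and its support is an interval.

**Theorem 2.0.1.** *Every $H\in\mathcal H_+$ is determinate in $\mathcal H_+$. Consequently, under A1, the following statements are equivalent.*

1. *For every real $m>0$ there is an $\alpha$ such that $\varphi_m=q_\alpha$ on $\mathcal X$.*
2. *There are a df $H$ and functions $a(\cdot)$ and $b(\cdot)>0$ such that $F(y|x)=H\big((y-a(x))/b(x)\big)$ for all $x\in\mathcal X$ and all $y$.*

**Proof.** It suffices to show that every nonnegative solution $v$ that is integrable near $0$ is a multiple of $w$. We distinguish two cases.

Suppose first that, for some finite $L$, there are arbitrarily large $s$ with $s\lambda(s)\le L$. For such an $s$, put $I(v)=\int_s^\infty\lambda v\,dk$. Then
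$$e^{-L}I(v)\le\int_s^\infty\lambda e^{-m\lambda}v\,dk\le I(v),\qquad 0<m\le s,$$
and in particular $I(v)$ is finite. The same holds for $w$. Let $\rho=I(v)/I(w)$, and apply Lemma 2.1(1) on $J=(0,s]$ to $v-e^L\rho w$ and to $e^{-L}\rho w-v$. This gives $e^{-L}\rho\le v/w\le e^L\rho$ on $(0,s]$. Letting $s\to\infty$ yields (2.2) with $C=e^{2L}$, and Lemma 2.1(3) applies.

Otherwise $m\lambda(m)\to\infty$ as $m\to\infty$. Choose $k_0$ such that $k\lambda(k)\ge4$ for $k\ge k_0$. Integrating (2.1) over $(0,s)$ gives
$$\int_s^\infty(1-e^{-s\lambda})v\,dk=\int_0^se^{-s\lambda}v\,dk .$$
Integrate this identity against $ds/s$ over $(k_0,R)$. On the left, each $k\in(2k_0,R)$ receives a weight of at least
$$\int_{k/2}^k(1-e^{-s\lambda(k)})\frac{ds}s\ge(1-e^{-2})\log2>\frac12 .$$
On the right, each $k<R$ receives at most $\int_4^\infty e^{-u}du/u<1/4$, because $\max(k,k_0)\lambda(k)\ge4$. Hence $\int_0^Rv\le2\int_0^{2k_0}v$ for all $R$. So $v$ is integrable, as is $w$, and Lemma 2.1(2) applies.

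Finally, under A1, $\varphi_m(x)=q_\alpha(x)$ holds if and only if $\alpha_{F(\cdot|x)}(m)=\alpha$. Statement 1 therefore says that all the $F(\cdot|x)$ have the same matching function. ∎

The first assertion allows atoms and gaps in the support, and the dimension of the input plays no role in the second.

When the frontier is finite, (2.1) also tells us which matching functions occur and how to invert them. Let $\xi_1,\xi_2,\ldots$ be independent standard exponential variables.

**Theorem 2.0.2.** *Let $\alpha:(0,\infty)\to(0,1)$ be nondecreasing and right-continuous, and put $\lambda=-\log\alpha$. Then $\alpha$ is the matching function of a law with bounded support if and only if the Markov chain*
$$K_{n+1}=\xi_{n+1}/\lambda(K_n) \tag{2.3}$$
*on $(0,\infty)$ has a stationary probability law. This law is then unique. If $\Pi$ is its df and the bounded law is normalized to have endpoints $0$ and $1$, then*
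$$\mu(m)=\Pi(m),\qquad H(y)=\alpha(\Pi^{-1}(y)),\quad 0<y<1 .$$

**Proof.** The transition density of (2.3) from $k$ to $m$ is the kernel of (2.1). If $H$ has endpoints $0$ and $1$, then $w$ is a stationary probability density, with df $\mu$. Every stationary law has a density that is a positive integrable solution, so uniqueness follows from Lemma 2.1(2).

Conversely, a stationary df satisfies $\Pi(m)=\int(1-\alpha(k)^m)\,d\Pi(k)$, and so is an increasing homeomorphism onto $(0,1)$. The formula $H=\alpha\circ\Pi^{-1}$ then defines a df with endpoints $0$ and $1$. The same identity reads $\Pi(m)=\int_0^1(1-H^m)dy=\mu(m)$, whence $\alpha_H=\alpha$. ∎

We now ask whether fewer orders would do. By (2.1),
$$(P\theta)(m)=\frac1{w(m)}\int_0^\infty\lambda(k)e^{-m\lambda(k)}w(k)\theta(k)\,dk \tag{2.4}$$
defines a Markov kernel, the time reversal of (2.3). A function $v$ is a solution exactly when $\theta=v/w$ satisfies $P\theta=\theta$. For bounded measurable $\theta$, the function $P\theta$ is smooth, being a ratio of Laplace transforms.

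**Lemma 2.2.** *Let $H\in\mathcal H_-$ be continuous, with an interval as support. Let $\theta:(0,\infty)\to[0,1]$ be continuous and nonconstant, and let $h$ be a primitive of $\theta\circ\mu^{-1}$. For $0\le\varepsilon\le1$, let $H_\varepsilon$ be the image of $H$ under $y\mapsto y+\varepsilon h(y)$. These laws belong to $\mathcal H_-$ and are of pairwise different types. Moreover:*

1. *if $P\theta=\theta$, they all have the same matching function;*
2. *if $y_->-\infty$ and $P\theta=\theta$ outside an open interval $I$, their matching functions agree outside $I$.*

**Proof.** The maps are increasing and Lipschitz, so $H_\varepsilon\in\mathcal H_-$. The types differ because $(1+\varepsilon\theta)/(1+\varepsilon'\theta)$ is nonconstant when $\varepsilon\ne\varepsilon'$. Integration by parts and the substitution $y=\mu(k)$ give
$$\Delta(m):=\int h\,dH^m-h(\mu(m))=\int_m^\infty\theta w\,dk-\int_0^\infty e^{-m\lambda}\theta w\,dk .$$
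Whenever $\Delta(m)=0$, the mean of $H_\varepsilon^m$ is $\mu(m)+\varepsilon h(\mu(m))$, so that $\alpha_{H_\varepsilon}(m)=\alpha_H(m)$. Now $\Delta'=w(P\theta-\theta)$. By dominated convergence, $\Delta(m)\to0$ as $m\to\infty$, and also as $m\to0$ if $y_->-\infty$. Both assertions follow. ∎

**Theorem 2.0.3.** *Let $H$ be continuous, with a compact interval as support, and let $\mathcal M\subset(0,\infty)$. The values $\alpha_H(m)$, $m\in\mathcal M$, determine the type of $H$ within $\mathcal H_+$ if and only if $\mathcal M$ is dense. If $\mathcal M$ is not dense, a continuum of types of bounded laws share these values.*

**Proof.** Matching functions are right-continuous, so sufficiency follows from Theorem 2.0.1.

Suppose that $\mathcal M$ misses an open interval $I$. Choose smooth functions $0\le\eta\le\chi\le1$, compactly supported in $I$, such that on some subinterval $\chi=1$ and $\eta$ is nonconstant. The iteration $\theta_0=0$, $\theta_{n+1}=\eta+(1-\chi)P\theta_n$ is increasing and stays in $[0,1]$. Its limit satisfies
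$$\theta=\eta+(1-\chi)P\theta . \tag{2.5}$$
Thus $\theta$ is smooth and nonconstant, and $P\theta=\theta$ off the support of $\chi$. Lemma 2.2(2) applies. ∎

In particular, neither the integers nor the whole half-line $m\ge1$ suffice. This is in contrast with the theorem of Hill and Spruill (1994) for the values $\mu(m)$.

## 3. Input Frontiers: A Tail Criterion

With a single input, the order-$m$ input frontier at output level $y$ is the expected minimum of $m$ draws from the law of $X$ given $Y\ge y$. The quantile input frontiers are the quantiles of that law. If $W$ has this law, the coincidence problem concerns the df $H$ of $-W$, whose support is bounded above. We call $W$ determinate if $H$ is determinate in $\mathcal H_-$.

Put $\Lambda(x)=-\log P(W>x)$. We use the following conditions.

**B1.** $W$ has a continuous df with support $[x_0,\infty)$, where $x_0\ge0$.

**B2.** The function $\ell(t)=\log\Lambda^{-1}(e^t)$ is three times continuously differentiable for large $t$. For some $\delta,C>0$ and all large $t$, its derivative $g=\ell'$ satisfies
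$$g(t)\ge t^\delta,\qquad|g'(t)|\le Cg(t)/t,\qquad|g''(t)|\le Cg(t)/t^2 .$$

Condition B2 describes smooth tails that are heavier than every Weibull tail and lighter than every lognormal tail. It holds when $\Lambda(x)=\exp((\log x)^\beta)$ for large $x$, with $0<\beta<1$, since then $\ell(t)=t^{1/\beta}$. In each case below $\Lambda(x)/\log x\to\infty$, so that $H\in\mathcal H_-$.

**Theorem 3.0.4.** *Assume B1.*

1. *If $\Lambda$ is regularly varying at infinity with positive index, then $W$ is determinate.*
2. *Under B2, $W$ is determinate if and only if*
$$\int^\infty\Big(\frac{x\Lambda'(x)}{\Lambda(x)}\Big)^2\frac{dx}x=\infty . \tag{3.1}$$
*In particular, if $P(W>x)=\exp\{-\exp((\log x)^\beta)\}$ for large $x$, with $0<\beta<1$, then $W$ is determinate if and only if $\beta\ge1/2$.*
3. *No lognormal law is determinate.*

The idea behind part 2 is the following. In a suitable coordinate, the chain (2.4) moves into the tail by steps of nearly unit length, and the integral in (3.1) measures the total variance of these steps. If it is finite, the chain remembers its starting point modulo one, and this memory yields a second solution of (2.1). A similar dichotomy governs the tail σ-field of a one-dimensional diffusion (Rösler (1979)).

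To prove determinacy, it is enough to establish (2.2) for nonnegative solutions $v$ that are integrable near $\infty$. To disprove it, Lemma 2.2(1) requires only a nonconstant $\theta=P\theta$ with values in $[0,1]$.

**Proof of part 1.** Let $\kappa$ be the index. As $m\to0$, Karamata's Abelian theorem gives $-\mu(m)\sim\Gamma(1+1/\kappa)\Lambda^{-1}(1/m)$, so that $m\lambda(m)\to\Gamma(1+1/\kappa)^\kappa$. Hence $1/L\le k\lambda(k)\le L$ on some interval $(0,k_0]$.

A nonnegative solution $v$ is nonincreasing by (2.1). For $m\le k_0$,
$$v(2m)\ge\int_{m/2}^m\lambda e^{-2m\lambda}v\,dk\ge2^{-p}v(m),\qquad\text{where } 2^p=Le^{4L}/\log2 .$$
It follows that $v(s)\le v(k)\le(2s/k)^pv(s)$ for $k\le s\le k_0$.

For $m\ge s$, consider the average of $(2s/k)^p$ under the weight $\lambda e^{-m\lambda}dk$ on $(0,s)$. It is largest at $m=s$, because $e^{-(m-s)\lambda(k)}$ is nondecreasing in $k$. By the bounds on $k\lambda(k)$ and the substitution $k=su$, its value at $m=s$ is at most a constant $C$ depending only on $L$. Writing $B_m=\int_0^s\lambda e^{-m\lambda}dk$, we obtain
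$$v(s)B_m\le\int_0^s\lambda e^{-m\lambda}v\,dk\le Cv(s)B_m,\qquad m\ge s,$$
and likewise for $w$. With $\rho=v(s)/w(s)$, Lemma 2.1(1) gives $\rho/C\le v/w\le C\rho$ on $[s,\infty)$. Letting $s\to0$ proves (2.2). ∎

For part 2 we describe the chain (2.4) in the coordinate $t=\log\lambda(m)$, and call it $(T_n)$. Under B1 this change of coordinate is a decreasing homeomorphism onto $\mathbb R$. The substitution $x=e^{\ell(t)}$ turns the integral in (3.1) into $\int^\infty dt/g(t)$.

**Lemma 3.1.** *Under B1 and B2, there are $\epsilon>0$ and an increasing homeomorphism $\omega$ of $\mathbb R$ such that $U_n=\omega(T_n)$ has the following property. Given $U_n=u$, as $u\to\infty$, the increment $U_{n+1}-U_n$ has mean $1+O(u^{-1-\epsilon})$, variance $(1+o(1))/g(u)$, and fourth central moment $O(g(u)^{-2})$.*

**Proof.** Let $t$ be the current state, $m$ the corresponding order, and $T'$ the next state. For large $t$, write $m=g(\tau)e^{-\tau}$ with $\tau$ large, which is possible by B2. Abbreviate $g(\tau)$ to $g$, put $R(z)=\ell(\tau+z)-\ell(\tau)$, and define the measures
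$$\nu_0(dz)=e^{z-ge^z}e^{gz}dz,\quad\nu_1(dz)=e^{z-ge^z}e^{R(z)}dz,\quad\nu_2(dz)=g^{-1}e^{z-ge^z}d\big(e^{R(z)}\big).$$
Since $e^{\ell(t)}=-\mu(m)=E\Lambda^{-1}(\xi_1/m)$, we have $e^{\ell(t)-\ell(\tau)}=g\,\nu_1(\mathbb R)$. By (2.4), the law of $Z=T'-\tau$ is proportional to $\nu_2$. Also
$$\nu_0(\mathbb R)=\Gamma(g+1)g^{-g-1}\asymp e^{-g}g^{-1/2},$$
and under the normalized $\nu_0$, the variable $ge^z$ is gamma distributed with shape $g+1$. We claim that, for each $j\ge0$,
$$\int|\sqrt g\,z|^j\,|\nu_i-\nu_0|(dz)=O(\tau^{-1})\,\nu_0(\mathbb R),\qquad i=1,2. \tag{3.2}$$

On $|z|\le2$, B2 gives $d\nu_i/d\nu_0=\exp\{O((1+gz^2)/\tau)\}$. The density of $\nu_0$ is at most $Ce^{-g-gz^2/4}$ there, since $e^z-1-z\ge z^2/4$. The difference of the densities is thus $O(\tau^{-1}(1+gz^2)e^{-g-gz^2/8})$, as required.

On $z<-2$, we have $R(z)\le R(-2)=-2g(1+o(1))$, while $|z|^je^z$ is bounded and integrable. On $z>2$, for large $\tau$, B2 gives $R'(z)\le g(1+z/\tau)^C\le ge^{z/10}$, whence $R(z)\le gze^{z/10}\le g(e^z-z-2)$. These two ranges therefore contribute $O(e^{-3g/2})$ for each of the three measures. Since $g\ge\tau^\delta$, (3.2) follows.

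Take $\epsilon=\min(\delta,1)/2$. From (3.2) and the moments of the logarithm of a gamma variable,
$$EZ=\frac{\Gamma'}{\Gamma}(g+1)-\log g+O(\tau^{-1-\epsilon}),\qquad\operatorname{Var}Z\sim\frac1g,\qquad E|Z|^j=O(g^{-j/2}).$$
From (3.2) with $j=0$ and Stirling's formula,
$$\frac{\ell(\tau)-\ell(t)}g=\log g-\frac{\log\Gamma(g+1)}g+O\Big(\frac1{\tau g}\Big)=1+O(\tau^{-\epsilon}).$$
Comparison with $R(-2)$ shows that $0<\tau-t<2$. By Taylor's formula, the left side above is $(\tau-t)-(\tau-t)^2g'/(2g)+O(\tau^{-2})$. Hence $\tau-t=1+O(\tau^{-\epsilon})$. Inserting this in the quadratic term and adding $EZ$, we find
$$E(T'-t)=b(\tau)+O(\tau^{-1-\epsilon}),\qquad b=b_0(g)+\frac{g'}{2g},$$
where $b_0(g)=(\Gamma'/\Gamma)(g+1)-g^{-1}\log\Gamma(g+1)$.

We have $b_0(g)=1+O(g^{-1}\log g)$ and $b_0'(g)=(\Gamma'/\Gamma)'(g+1)-b_0(g)/g=O(g^{-2}\log g)$. By B2, it follows that $b(\tau)\to1$ and $b'(\tau)=O(\tau^{-1-\epsilon})$. In particular, $b(\tau)$ may be replaced by $b(t)$ in the last display.

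Choose a $C^2$ function $\omega$ with $1/2\le\omega'\le2$ on $\mathbb R$ and $\omega'=1/b$ near $+\infty$. The remainder $\omega(T')-\omega(t)-\omega'(t)(T'-t)$ is $O(t^{-1-\epsilon})$ on $|Z|\le2$. On $|Z|>2$ it is $O(|Z|)$, and its expectation there is $O(g^{-j/2})$ for every $j$. This proves the assertion on the mean. The other two assertions follow from the mean value theorem applied to $\omega(\tau+Z)-\omega(\tau)$, since $\omega'$ is bounded and tends to $1$, and $g(\omega(t))\sim g(\tau)$ by B2. ∎

**Proof of part 2.** Start the chain at a large $U_0=u$, and let $\sigma$ be the first $n$ such that $|U_n-u-n|>(u+n)/2$. Before $\sigma$, B2 gives $g(U_n)\asymp g(u+n)$. By Lemma 3.1,
$$U_n=u+n+D_n+M_n,\qquad n\le\sigma,$$
where $D$ and $M$ are stopped at $\sigma$, the total variation of $D$ is $O(u^{-\epsilon})$, and $M$ is a martingale with $E(M_{n+1}-M_n)^2\le C/g(u+n)\le C$. The Hájek–Rényi inequality for martingales (Chow (1960)) yields
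$$P_u(\sigma<\infty)\le P_u\Big(\sup_n\frac{|M_n|}{u+n}\ge\frac14\Big)\le C\sum_n(u+n)^{-2}=O(1/u). \tag{3.3}$$
Also $M_n/n\to0$ almost surely, so that $U_n\sim n$ on $\{\sigma=\infty\}$.

*The convergent case.* If $\int^\infty dt/g<\infty$, then $M$ is bounded in $L^2$, with a bound that tends to $0$ as $u\to\infty$. So, with probability tending to one, $U_n-n$ converges to a limit within $1/8$ of $u$. Define
$$\theta(u)=P_u\big(U_n-n\text{ converges to a point at distance less than }1/4\text{ from }\mathbb Z\big). \tag{3.4}$$
This event is invariant under the time shift, so $P\theta=\theta$. The function $\theta$ tends to $1$ along the integers and to $0$ along the half-integers. By Lemma 2.2(1), $W$ is not determinate.

*The divergent case.* Now $s_n^2=\sum_{j<n}1/g(u+j)\to\infty$. Continue $M$ after $\sigma$ with independent centered normal increments of variances $1/g(u+j)$. The sum of the first $n$ conditional variances is then almost surely equivalent to $s_n^2$. The sum of the fourth moments is $O(s_n^2)=o(s_n^4)$. By the martingale central limit theorem (Hall and Heyde (1980, Corollary 3.1)), $M_n/s_n$ is asymptotically standard normal. In view of (3.3), there is a $u_*$ such that, for each $u\ge u_*$ and all sufficiently large $n$,
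$$P_u(U_n>n)\ge1/3,\qquad P_u(U_n\le n)\ge1/3 . \tag{3.5}$$

We turn (3.5) into (2.2) by total positivity. Since $-\lambda$ is nondecreasing, the kernel (2.4) is totally positive of order two. This property is preserved under composition (Karlin (1968)) and under a monotone change of coordinate in both variables. So the $n$-step transition densities of $U$, with respect to a fixed reference measure, satisfy
$$p_n(u',y)\,p_n(u,y')\le p_n(u,y)\,p_n(u',y'),\qquad u<u',\ y<y'.$$

Fix $u_*\le u_1<u_2<u_3$, and take $n$ large. Apply this inequality to $(u_1,u_2)$ and integrate over $y'>n$. By (3.5), $p_n(u_2,y)\le3p_n(u_1,y)$ for $y\le n$. Apply it to $(u_2,u_3)$ and integrate over $y\le n$. This gives $p_n(u_2,y')\le3p_n(u_3,y')$ for $y'>n$.

Let $v$ be a nonnegative solution, integrable near $\infty$, and regard $\theta=v/w$ as a function of $u$. Since $P^n\theta=\theta$, the two bounds give
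$$\theta(u_2)\le3\theta(u_1)+3\theta(u_3).$$
Moreover, (3.5) gives $\theta(u_1)\ge\frac13\inf_{y>n}\theta(y)$ for large $n$, so that $\liminf_{y\to\infty}\theta(y)\le3\theta(u_1)$. Hence $\theta\le12\,\theta(u_1)$ on $[u_1,\infty)$.

The complement of this half-line corresponds to an interval of orders $J=(s,\infty)$, on which $v$ and $w$ are integrable. Lemma 2.1(1), applied to $v-12\,\theta(u_1)w$, extends the bound to all states. In the same way, it shows that the infimum of $\theta$ over $[u_*,\infty)$ is its global infimum. As $u_1\ge u_*$ was arbitrary, (2.2) holds with $C=12$, and $W$ is determinate.

For $\ell(t)=t^{1/\beta}$, the integral $\int^\infty dt/g$ diverges exactly when $\beta\ge1/2$. ∎

**Proof of part 3.** Up to scale, $W=e^{aN}$ with $N$ standard normal and $a>0$. We now describe the chain (2.4) in the coordinate $t=a^{-1}\log(-\mu(m))$. Put $\Lambda_0(z)=-\log P(N>z)$, which equals $z^2/2+\log z+O(1)$ for $z\ge1$. As $m\to0$,
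$$e^{at}=a\int e^{az-m\Lambda_0(z)}dz\asymp m^{-1/2}e^{a^2/(2m)},$$
so that $t=a/(2m)+O(\log(1/m))$.

The next state $T'$ has density proportional to $\Lambda_0(z)e^{az-m\Lambda_0(z)}$. The ratio of this function to $e^{az-mz^2/2}$ is at most $Cz^2$ on $z\ge1$, and at least $c/m^2$ on $|z-a/m|\le m^{-1/2}$. On $z<1$, its mass and moments are bounded uniformly in $m$. Comparison with the normal law of mean $a/m$ and variance $1/m$ gives $E(T'-a/m)^2=O(1/m)$. Thus $E(T'-2t)^2=O(t)$, and
$$P(|T'-2t|>t^{3/4})=O(t^{-1/2}).$$

Start from a large $t$. As long as no such deviation has occurred, $T_n\ge(3/2)^nt$. So, with probability $1-O(t^{-1/2})$, none ever occurs. In that case $\log_2T_n-n$ converges to a limit within $O(t^{-1/4})$ of $\log_2t$. The probability of the event in (3.4), with $U_n=\log_2\max(T_n,1)$, is therefore a nonconstant function $\theta=P\theta$ of the starting point. Lemma 2.2(1) applies. ∎

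The periodic perturbation in part 3 recalls the one used by Heyde (1963) for the moments of the lognormal law. The two problems have different thresholds, however. Weibull laws with shape below $1/2$ are not determined by their moments, yet they are determinate here.

## 4. Illustration

We first explain the coincidence observed by Daouia and Ruiz-Gazen (2006). We then show that both kinds of nonuniqueness found above occur within a single production process.

### 4.1. Example 1

Consider the multiplicative model $Y=\varphi(X)V$, where the efficiency $V\in(0,1]$ is independent of $X\in[0,1]$. Suppose that $\varphi$ and $F_X$ are continuous and strictly increasing on $[0,1]$, and vanish at $0$. Then every order-$m$ frontier, $m>0$, is an order-$\alpha$ frontier on $(0,1]$ if and only if
$$F_X(x)=\{\varphi(x)/\varphi(1)\}^r\quad\text{for some }r>0, \tag{4.1}$$
whatever the law of $V$.

To see this, note that A1 holds and that $F(\cdot|x)$ has support $[0,\varphi(x)\operatorname{ess\,sup}V]$. By Theorem 2.0.1, coincidence means that the law of $Y/\varphi(x)$ given $X\le x$ is free of $x$. Dividing moments by those of $V$, we see that this is equivalent to the same property for the bounded variable $\varphi(X)/\varphi(x)$. For the df $G$ of $\varphi(X)/\varphi(1)$, that property reads $G(st)=G(s)G(t)$ on $(0,1]$, which is (4.1).

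The two analytic examples of Daouia and Ruiz-Gazen (2006) have $(\varphi(x),F_X(x))=(x,x^2)$ and $(x^{1/2},x)$. Both satisfy (4.1) with $r=2$.

### 4.2. Example 2

In the first of those examples, $(X,Y)$ is uniform on the triangle $0\le y\le x\le1$. Given $X\le x$, the ratio $Y/x$ has df $H(v)=2v-v^2$. Here $\mu=1-A$ and $\alpha_H=1-A^2$, where
$$A(m)=\int_0^1(1-s^2)^mds=\frac{\sqrt\pi\,\Gamma(m+1)}{2\,\Gamma(m+3/2)} .$$
We construct a density on the same triangle, uniformly as close to $2$ as we wish, for which $\varphi_m\equiv q_{1-A(m)^2}$ for all $m\ge1$, although no two of the laws $F(\cdot|x)$, $0<x\le1$, are of the same type.

Take $\theta$ from (2.5) with $I=(0,1)$, and $h$ as in Lemma 2.2 with $h(0)=0$. Off the support of $\chi$, differentiating $\theta=P\theta$ gives $|\theta'|\le|w'|/w$. At $v=\mu(m)$, this yields
$$(1-v)|h''(v)|\le A(m)A''(m)/A'(m)^2 .$$
The right side is continuous on $[0,\infty)$ and tends to $3$ at infinity. Since $\theta$ is smooth and the support of $\chi$ is compact, $(1-v)h''(v)$ is bounded on $(0,1)$.

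For $0\le c\le1$, put $\psi_c(v)=(v+ch(v))/(1+ch(1))$. The image of $H$ under $\psi_c$ has density $p_c(z)=2(1-v)/\psi_c'(v)$ at $z=\psi_c(v)$. The bound on $h''$ gives, uniformly in $z\in(0,1)$,
$$p_c(z)=2(1-z)+O(c),\qquad p_c'(z)=-2+O(c),\qquad\partial_cp_c(z)=O(1).$$
For small $\varepsilon>0$ and $0<y<x\le1$, define
$$f(x,y)=\frac\partial{\partial x}\big\{x\,p_{\varepsilon x}(y/x)\big\}=p_c(z)-zp_c'(z)+c\,\partial_cp_c(z)=2+O(\varepsilon),$$
where $c=\varepsilon x$ and $z=y/x$.

Since $p_c(z)=O(1-z)$, we have $\int_y^xf(u,y)du=x\,p_{\varepsilon x}(y/x)$. So $f$ is a probability density with $F_X(x)=x^2$, and $Y/x$ has density $p_{\varepsilon x}$ given $X\le x$. Lemma 2.2(2) gives the announced properties.

Note also that $q_\alpha(x)=x\,\psi_{\varepsilon x}(H^{-1}(\alpha))$ increases with $x$ when $\varepsilon$ is small, because $\psi_c(v)\ge v/2$ and $\partial_c\psi_c(v)=O(v)$. The usual assumption that $F(y|x)$ is nonincreasing in $x$ therefore holds in this model.

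### 4.3. Example 3

Let $X$ be lognormal, with density $f_0$. The proof of Theorem 3.0.4(3) provides a nonaffine function $\psi$, with $\psi(0)=0$ and $1\le\psi'\le2$, such that $-\psi(X)$ and $-X$ have the same matching function. Let $f_1$ be the density of $1+\psi(X)/4$. At $x=1+\psi(x')/4$, we have $f_1(x)\le4f_0(x')$ and $x'\ge2(x-1)$. As $f_0$ is bounded, positive and eventually decreasing, $f_1/f_0$ is bounded by some constant $B$.

Let $Y\in\{0,1\}$ satisfy $P(Y=1|X)=f_1(X)/(Bf_0(X))$. Given $Y\ge y$, the input has density $f_0$ for $y=0$ and $f_1$ for $0<y\le1$. Every order-$m$ input frontier, for all real $m>0$, is then a quantile input frontier. Yet the two conditional laws are of different types.

## 5. Concluding remarks

Comparing the sensitivities of $\widehat\varphi_{m,n}$ and $\widehat q_{\alpha,n}$ as estimators of one curve presupposes a restriction on the production process. Under A1, such a comparison is available at every real order exactly in location-scale models. In the multiplicative model of Example 1, this ties the distribution of the input to the frontier through (4.1). With integer orders the restriction is strictly weaker. By Theorem 2.0.2, the types of bounded laws with prescribed values $\alpha_H(1),\alpha_H(2),\ldots$ correspond one-to-one to those nondecreasing right-continuous interpolations, with values in $(0,1)$, for which the chain (2.3) has a stationary law.

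The two orientations behave differently. For nonnegative outputs a finite mean is all that is needed, whereas for inputs uniqueness can fail even when all moments exist.

Two questions are left open. The criterion (3.1) is proved only under B2, although it also gives the right answer for the Weibull and lognormal laws, and we do not know the weakest regularity under which it holds. We have also not treated laws that are unbounded on both sides.

## References

Aragon, Y., Daouia, A. and Thomas-Agnan, C. (2005). Nonparametric frontier estimation: a conditional quantile-based approach. *Econom. Theory* **21**, 358-389.

Assa, H., Lin, L. and Wang, R. (2023). Calibrating distribution models from PELVE. arXiv:2204.08882.

Cazals, C., Florens, J-P. and Simar, L. (2002). Nonparametric frontier estimation: a robust approach. *J. Econometrics* **106**, 1-25.

Chow, Y. S. (1960). A martingale inequality and the law of large numbers. *Proc. Amer. Math. Soc.* **11**, 107-111.

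Daouia, A. and Gijbels, I. (2011). Robustness and inference in nonparametric partial frontier modeling. *J. Econometrics* **161**, 147-165.

Daouia, A., Gijbels, I. and Stupfler, G. (2019). Extremiles: a new perspective on asymmetric least squares. *J. Amer. Statist. Assoc.* **114**, 1366-1381.

Daouia, A. and Ruiz-Gazen, A. (2006). Robust nonparametric frontier estimators: qualitative robustness and influence function. *Statist. Sinica* **16**, 1233-1253.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

Heyde, C. C. (1963). On a property of the lognormal distribution. *J. Roy. Statist. Soc. Ser. B* **25**, 392-393.

Hill, T. P. and Spruill, M. C. (1994). On the relationship between convergence in distribution and convergence of expected extremes. *Proc. Amer. Math. Soc.* **121**, 1235-1243. Erratum **128** (2000), 625-626.

Karlin, S. (1968). *Total Positivity*, Vol. I. Stanford University Press.

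Koenker, R. (1993). When are expectiles percentiles? *Econom. Theory* **9**, 526-527.

Papadatos, N. (2017). On sequences of expected maxima and expected ranges. *J. Appl. Probab.* **54**, 1144-1166.

Rösler, U. (1979). The tail σ-field of time-homogeneous one-dimensional diffusion processes. *Ann. Probab.* **7**, 847-857.

van Zwet, W. R. (1964). *Convex Transformations of Random Variables*. Mathematical Centre Tracts 7, Amsterdam.

Zou, H. (2014). Generalizing Koenker's distribution. *J. Statist. Plann. Inference* **148**, 123-127.
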